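# Inconsistency of kernel interpolation in Sobolev spaces via a mean value formula

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Buchholz (2022) that minimum norm interpolation of noisy data in the Sobolev space $H^s(\mathbb R^d)$ is not consistent, even with a data dependent bandwidth. At an isolated data point, a suitable local average of the interpolant is exactly the label if the bandwidth is large, and exactly zero if it is small. This identity replaces the sharp norm estimates of the earlier proofs. It also extends the theorem from $d/2<s<3d/4$ to all $s>d/2$.

**Keywords:** Kernel interpolation, benign overfitting, Sobolev spaces, mean value formula

## 1. Introduction

In high dimensions, estimators that fit noisy labels exactly can still predict well (Bartlett et al., 2020; Liang and Rakhlin, 2020). Standard kernels behave differently when the dimension $d$ is fixed. Rakhlin and Zhai (2019) proved that in odd dimensions no choice of bandwidth makes interpolation with the Laplace kernel consistent. Buchholz (2022) obtained this conclusion for the kernels whose reproducing kernel Hilbert space (RKHS) is $H^s(\mathbb R^d)$ with $d/2<s<3d/4$, and conjectured it for smoother kernels.

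Both proofs bound the Sobolev norm of the interpolant to the correct order and infer that it cannot drop quickly from a noisy label to the target. The same strategy was applied to approximate fits by Haas et al. (2023) and to the spaces $W^{k,p}$ by Karhadkar et al. (2026), again with an upper limit on the smoothness. Other methods allow more smoothness but give different conclusions. Beaglehole et al. (2023) treat inputs on a grid, and Haas et al. (2023) also bound the expected risk of a fixed dot-product kernel on the sphere. For a fixed Sobolev kernel, Li et al. (2024) and Yang (2025) bound the noise-averaged risk from below by $n^{-\epsilon}$ for every $\epsilon>0$.

Here we return to the theorem of Buchholz and prove it from the fact that the interpolant is a linear combination of kernel translates. Our contributions are the following.

- We derive an exact mean value formula at isolated data points, with bounds that do not depend on the bandwidth.
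- We deduce the theorem by summing this formula over the sample. The tools are elementary Fourier analysis and the bounded differences inequality, and integer and fractional $s$ are treated alike.
- The same proof covers every $s>d/2$ and bounds the $L^1$ error. This confirms the conjecture of Buchholz for this family of Sobolev kernels.

## 2. Setting and main result

We first fix the model, then state the theorem and outline its proof.

### 2.1. Setting

We write $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}\,\mathrm dx$, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb R^d)$. For $s>d/2$, the kernel $k$ and its version with bandwidth $\gamma>0$ are

$$\hat k(\xi)=(1+|\xi|^2)^{-s},\qquad k_\gamma(x)=\gamma^{-d}k(x/\gamma). \tag{1}$$

Since $\hat k$ is integrable, $k$ is bounded and continuous. The RKHS $\mathcal H_\gamma$ of $k_\gamma$ is $H^s(\mathbb R^d)$ with the norm

$$\|f\|_{\mathcal H_\gamma}^2=(2\pi)^{-d}\int(1+\gamma^2|\xi|^2)^s|\hat f(\xi)|^2\,\mathrm d\xi\ \ge\ \|f\|_2^2. \tag{2}$$

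Given data $(x_i,y_i)_{1\le i\le n}$ with distinct inputs, let $f_\gamma$ be the function of least $\mathcal H_\gamma$ norm with $f_\gamma(x_i)=y_i$ for all $i$. It is the orthogonal projection of any interpolant onto the span of the functions $k_\gamma(\cdot-x_j)$, so

$$f_\gamma=\sum_{j=1}^n w_j\,k_\gamma(\cdot-x_j)\quad\text{for some } w\in\mathbb R^n. \tag{3}$$

The assumptions are those of Buchholz (2022), except that we need no regularity of the boundary.

**Assumption 1** *The distribution $\rho$ is concentrated on a bounded open set $\Omega\subset\mathbb R^d$, where it has a density with $0<c_\rho\le\rho(x)\le C_\rho$.*

**Assumption 2** *The inputs $x_i\sim\rho$ and the noise variables $\varepsilon_i\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, are all independent. The labels are $y_i=f^*(x_i)+\varepsilon_i$, where $f^*\in C_c^\infty(\mathbb R^d)$ is nonzero somewhere in $\Omega$.*

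Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $d,s,\Omega,c_\rho,C_\rho,f^*$ and $\sigma$, but never on $n$, the sample or the bandwidth.

### 2.2. Main results

**Theorem 1** *Let $s>d/2$ and let Assumptions 1 and 2 hold. With probability at least $1-C/n$, simultaneously for all $0<\gamma\le1$,*

$$\mathbb E_\rho\big(f_\gamma(x)-f^*(x)\big)^2\ \ge\ \big(\mathbb E_\rho|f_\gamma(x)-f^*(x)|\big)^2\ \ge\ c. \tag{4}$$

For $d/2<s<3d/4$, the bound on the squared error is Theorem 1 of Buchholz (2022). The choice $s=(d+1)/2$ gives the following consequence.

**Corollary 2** *In every dimension $d\ge1$, interpolation with the Laplace kernel is inconsistent under any rule that selects $\gamma\in(0,1]$ from the data.*

**Remark 3** *Gaussianity plays no role. The proof only uses that the common law of the $\varepsilon_i$ satisfies $0<\mathbb E|\varepsilon_1|<\infty$.*

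### 2.3. Proof overview

Let $h$ be a small multiple of $n^{-1/d}$. We call $x_i$ *isolated* if $|x_i-x_j|\ge h$ for all $j\ne i$. The proof has three ingredients.

**A mean value formula.** We construct a signed weight $\psi_h$ of integral one, concentrated at scale $h$, such that at every isolated point

$$(f_\gamma*\psi_h)(x_i)=\begin{cases}0&\text{if }\gamma\le h,\\ y_i&\text{if }\gamma>h.\end{cases}$$

The same average of the error $f_\gamma-f^*$ is then $-f^*(x_i)$ or $\varepsilon_i$, up to $O(h)$.

**Geometric arguments.** A constant fraction of the points are isolated and have both $|f^*(x_i)|$ and $|\varepsilon_i|$ bounded below. Each contributes order $h^d\asymp 1/n$ to the $L^1$ error, whatever the bandwidth.

**Functional analytic arguments.** The weight has a small tail outside $\Omega$, where the risk does not control $f_\gamma$. This tail can be made smaller than any given power of $1/n$. Hence any polynomial bound on $\|f_\gamma\|_2$ lets us discard it, and the triangle inequality provides one.

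**Relation to earlier proofs.** The arguments of Rakhlin and Zhai (2019), Buchholz (2022) and Karhadkar et al. (2026) need a norm bound that is sharp up to a constant factor. It comes from concentration of negative powers of nearest neighbour distances, or from the spectrum of the kernel matrix, and it is the source of the restrictions on smoothness. Local Sobolev inequalities then convert it into an error bound. To reach his full statement, Buchholz also needs a union bound over bandwidths, a patching argument for nonlocal norms, and a separate approximation of $f^*$ for small bandwidths. None of these steps is needed here.

We do keep several ideas from these works. The two bandwidth regimes, the use of separated points and the interpolant made of bumps come from Rakhlin and Zhai (2019). The bound on the minimal distance is the union bound of Buchholz (2022, Lemma 8), and a count of noisy isolated points like our Lemma 6 appears in Karhadkar et al. (2026). Obtaining a mean value formula by modifying a fundamental solution near its pole is classical; see Silvestre (2007) for the fractional Laplacian. Our cut-offs follow the usual construction of a parametrix (Hörmander, 1983, Section 7.1). What we add is a formula that holds at the pole itself, uniformly in the bandwidth, and its application to the risk.

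## 3. Proof

Fix an integer $N$ with $2N\ge 3d+3s+1$. Fix also a radial function $\eta\in C_c^\infty(B(0,1))$ with $0\le\eta\le1$ and $\eta=1$ on $B(0,1/2)$. With $\omega_d$ the volume of the unit ball, set

$$h=(2C_\rho\omega_d\,n)^{-1/d}. \tag{5}$$

The standard facts that we use are stated in Appendix A.

### 3.1. The mean value part

This part is deterministic. We begin with a single kernel at unit scale.

**Lemma 4** *For $\tau>0$, put $b=0$ if $\tau\le1$ and $b=1$ if $\tau>1$. There is a function $\psi:\mathbb R^d\to\mathbb R$, depending on $\tau$, such that*

$$\int\psi=1,\qquad|\psi(x)|\le C(1+|x|)^{-2N}, \tag{6}$$

*with $C$ independent of $\tau$, and*

$$(k_\tau*\psi)(x)=b\,k_\tau(x)\qquad\text{whenever } x=0\text{ or }|x|\ge1. \tag{7}$$

**Proof** Let $\varphi$ be the multiple of $|x|^{2N}\eta(x)$ with integral one. It vanishes at $0$ and for $|x|\ge1$. Moreover $\Delta^N\varphi(0)\neq0$, because $\Delta|x|^{2j}=2j(2j+d-2)|x|^{2j-2}$.

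We define $\psi$ through its Fourier transform, which will be smooth, real and radial. By (15), the properties (6) follow once we have

$$\hat\psi(0)=1,\qquad\|\partial^\alpha\hat\psi\|_1\le C\quad\text{for }|\alpha|\le2N. \tag{8}$$

*The case $\tau\le1$.* Set $\hat\psi=(1+\tau^2|\xi|^2)^s\hat\varphi$. Then $k_\tau*\psi=\varphi$, which gives (7). Each derivative of the first factor is $O((1+|\xi|)^{2s})$ uniformly in $\tau\le1$, and $\hat\varphi$ is a Schwartz function with $\hat\varphi(0)=1$. This gives (8).

*The case $\tau>1$.* Put $m(\xi)=(\tau^{-2}+|\xi|^2)^s$, so that $m\hat k_\tau=\tau^{-2s}$ and $|\xi|^{2s}\le m\le(1+|\xi|)^{2s}$. Define $v$ by

$$\hat v(\xi)=\frac{1-\eta(\xi)}{|\xi|^{2N}m(\xi)}.$$

Since $2s>d$, we have $\||\xi|^{2N}\hat v\|_1\le C$. Hence $v\in C^{2N}$, and the number $t=\Delta^Nv(0)/\Delta^N\varphi(0)$ satisfies $|t|\le C$. Now set

$$r(x)=(1-\eta(x))\,v(x)+t\varphi(x),\qquad \hat\psi(\xi)=\eta(\xi)+|\xi|^{2N}m(\xi)\,\hat r(\xi). \tag{9}$$

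We first check (8). The function $(\lambda,\xi)\mapsto(\lambda^2+|\xi|^2)^{\pm s}$ is smooth and homogeneous of degree $\pm2s$ on $\mathbb R^{d+1}\setminus\{0\}$, and each derivative lowers the degree by one. Therefore, uniformly in $\tau$,

$$|\partial^\alpha (m^{\pm1})(\xi)|\le C_\alpha|\xi|^{-|\alpha|}\,m(\xi)^{\pm1}. \tag{10}$$

As $\hat v$ vanishes on $B(0,1/2)$, the product rule gives

$$|\partial^\alpha(\xi^\beta\hat v)|\le C_{\alpha,\beta}(1+|\xi|)^{|\beta|-|\alpha|-2N-2s}.$$

This is integrable whenever $|\alpha|\ge|\beta|$. For all such indices, (15) shows that $x^\alpha\partial^\beta v$ is continuous and bounded uniformly in $\tau$. In other words, on $|x|\ge1/2$ the function $v$ is smooth and each of its derivatives decays faster than any power, uniformly in $\tau$. Thus $r$, and with it $\hat r$, stays in a bounded subset of the Schwartz space. By (10) we also have

$$|\partial^\alpha(|\xi|^{2N}m)|\le C|\xi|^{2N-|\alpha|}m\le C(1+|\xi|)^{2N+2s}\qquad\text{for }|\alpha|\le2N.$$

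The product rule applied to (9) now gives the bounds in (8), and $\hat\psi(0)=\eta(0)=1$.

It remains to check (7). By construction $1-\hat\psi=|\xi|^{2N}m\,(\hat v-\hat r)$, and $v-r=\eta v-t\varphi$. Multiplying by $\hat k_\tau$ and inverting the Fourier transform, we obtain the identity of continuous functions

$$k_\tau-k_\tau*\psi=\tau^{-2s}(-\Delta)^N(\eta v-t\varphi).$$

The right-hand side is supported in $B(0,1)$, and it vanishes at $0$ by the choice of $t$. ■

For a bandwidth $\gamma$, let $\psi$ and $b$ be given by Lemma 4 with $\tau=\gamma/h$, and put $\psi_h(x)=h^{-d}\psi(x/h)$.

**Proposition 5 (Mean value formula)** *If $x_i$ is isolated, then $(f_\gamma*\psi_h)(x_i)=b\,y_i$.*

**Proof** Rescaling (7) shows that $k_\gamma*\psi_h=b\,k_\gamma$ at $0$ and on $\{|x|\ge h\}$. This covers all the differences $x_i-x_j$, including $j=i$. By (3),

$$(f_\gamma*\psi_h)(x_i)=\sum_jw_j\,(k_\gamma*\psi_h)(x_i-x_j)=b\sum_jw_j\,k_\gamma(x_i-x_j)=b\,y_i.\qquad■$$

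### 3.2. The geometric part

Choose a closed ball $Q\subset\Omega$ of positive radius and a number $a>0$ such that $|f^*|\ge a$ on $Q$ and $\mathbb P(|\varepsilon_1|\ge a)>0$. The set of *good* indices is

$$G=\{i:\ x_i\in Q,\ |\varepsilon_i|\ge a,\ x_i\text{ is isolated}\}.$$

**Lemma 6** *With probability at least $1-e^{-cn}$ we have $|G|\ge cn$.*

Each index is good with probability bounded below, and one observation affects only a bounded number of indices. The details are in Section B.1.

### 3.3. The functional analytic part

The following rough estimate is all we need to know about the size of the interpolant.

**Lemma 7** *With probability at least $1-C/n$ we have $\|f_\gamma\|_2\le Cn^{2+3s/d}$ for all $0<\gamma\le1$.*

It follows by comparing $f_\gamma$ with a sum of bumps of width $n^{-3/d}$; see Section B.2. We can now prove the theorem.

**Proof of Theorem 1** By enlarging the constant in the probability bound, we may assume that $n$ is large, and in particular that $h\le1$. We work on the events of Lemmas 6 and 7, neither of which depends on $\gamma$. Let $0<\gamma\le1$ and $u=f_\gamma-f^*$.

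Since $f^*$ is Lipschitz and $2N>d+1$, (6) gives $\|f^**\psi_h-f^*\|_\infty\le Ch$. For $i\in G$, Proposition 5 therefore yields

$$|(u*\psi_h)(x_i)|\ \ge\ |b\,y_i-f^*(x_i)|-Ch\ \ge\ a-Ch, \tag{11}$$

because $b\,y_i-f^*(x_i)$ equals either $-f^*(x_i)$ or $\varepsilon_i$.

Next we discard the part of this average that lies outside $\Omega$. The ball $Q$ has positive distance from $\Omega^c$, and $|\psi_h(z)|\le Ch^{2N-d}|z|^{-2N}$ by (6). Lemma 7 and (5) give $\|u\|_2\le Ch^{-2d-3s}$. By the Cauchy–Schwarz inequality and the choice of $N$,

$$\int_{\Omega^c}|u(x)\,\psi_h(x_i-x)|\,\mathrm dx\le Ch^{2N-d}\|u\|_2\le Ch^{2N-3d-3s}\le Ch. \tag{12}$$

For large $n$, we conclude from (11), (12) and (6) that every $i\in G$ satisfies

$$\frac a2\le Ch^{-d}\int_\Omega|u(x)|\Big(1+\frac{|x-x_i|}h\Big)^{-2N}\mathrm dx. \tag{13}$$

The balls $B(x_i,h/2)$, $i\in G$, are disjoint. For $z\in B(x_i,h/2)$ we have $1+|x-z|/h\le\frac32(1+|x-x_i|/h)$. Hence, for every $x$,

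$$\sum_{i\in G}\Big(1+\frac{|x-x_i|}h\Big)^{-2N}\le Ch^{-d}\int_{\mathbb R^d}\Big(1+\frac{|x-z|}h\Big)^{-2N}\mathrm dz\le C. \tag{14}$$

Summing (13) over $G$ and using (14), Lemma 6 and (5), we obtain

$$\mathbb E_\rho|u(x)|\ \ge\ c_\rho\int_\Omega|u|\ \ge\ c\,h^d\,|G|\ \ge\ c.$$

This is the second inequality in (4), and the first is Jensen's inequality. ■

## 4. Conclusion

The inconsistency of Sobolev kernel interpolation follows from one identity at isolated data points. Close pairs of inputs can make the norm of the interpolant very large, which is the obstacle to extending the earlier proofs to large $s$. In our proof they affect only the negligible term (12).

The argument does rely on the expansion (3), so it does not recover the results of Haas et al. (2023) and Karhadkar et al. (2026) on functions whose norm is only approximately minimal. It also uses the polynomial decay of $\hat k$ and does not cover the Gaussian kernel.

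## Appendix A. Standard tools

### A.1. Smoothness and decay

Let $g$ be a tempered distribution and let $\alpha,\beta$ be multi-indices. If $\partial^\alpha(\xi^\beta\hat g)$ is integrable, then by Fourier inversion $x^\alpha\partial^\beta g$ is a continuous function and

$$\|x^\alpha\partial^\beta g\|_\infty\le\|\partial^\alpha(\xi^\beta\hat g)\|_1. \tag{15}$$

A set of smooth functions is bounded in the Schwartz space if each seminorm $\|x^\alpha\partial^\beta g\|_\infty$ is bounded on it. The Fourier transform maps such sets to such sets (Hörmander, 1983, Section 7.1).

### A.2. Bounded differences

**Theorem 8 (McDiarmid, 1989)** *Let $Z$ be a measurable function of $n$ independent random variables that changes by at most $L$ when any one of them is changed. Then, for $\lambda>0$,*

$$\mathbb P(Z\le\mathbb EZ-\lambda)\le e^{-2\lambda^2/(nL^2)}.$$

## Appendix B. Omitted proofs

### B.1. Proof of Lemma 6

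Given $(x_i,\varepsilon_i)$, the probability that some other input lies in $B(x_i,h)$ is at most $nC_\rho\omega_dh^d=1/2$. Hence $\mathbb E|G|\ge pn$, where $p=\frac12c_\rho\operatorname{vol}(Q)\,\mathbb P(|\varepsilon_1|\ge a)>0$.

Let $G_j$ be the set of good indices after deleting observation $j$, with $h$ unchanged. Putting this observation back can add only the index $j$. It removes only those $i\in G_j$ with $|x_i-x_j|<h$. There are at most $3^d$ of these, since the corresponding balls $B(x_i,h/2)$ are disjoint and lie in $B(x_j,3h/2)$. Thus

$$-3^d\le|G|-|G_j|\le1.$$

As $G_j$ does not depend on $(x_j,\varepsilon_j)$, changing this pair changes $|G|$ by at most $3^d+1$. Theorem 8 with $\lambda=pn/2$ gives $\mathbb P(|G|\le pn/2)\le e^{-cn}$. ■

### B.2. Proof of Lemma 7

Let $q=n^{-3/d}\le1$. A union bound and Markov's inequality give

$$\mathbb P\Big(\min_{i\ne j}|x_i-x_j|<q\Big)\le n^2C_\rho\omega_dq^d\le\frac Cn,\qquad\mathbb P\Big(\sum_i|y_i|>n^2\Big)\le\frac{\mathbb E|y_1|}n\le\frac Cn.$$

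Outside these two events, $g=\sum_iy_i\,\eta((\cdot-x_i)/q)$ interpolates the data. For all $\gamma\le1$, a change of variables in (2) shows that $\|\eta(\cdot/q)\|_{\mathcal H_\gamma}\le q^{d/2-s}\|\eta\|_{\mathcal H_1}\le Cq^{-s}$. By (2), the minimality of $f_\gamma$ and the triangle inequality,

$$\|f_\gamma\|_2\le\|f_\gamma\|_{\mathcal H_\gamma}\le\|g\|_{\mathcal H_\gamma}\le Cq^{-s}\sum_i|y_i|\le Cn^{2+3s/d}.\qquad■$$
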